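# Size Before Diversity: A Universally Optimal Task Order for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-forgetting continual learning, each task's predictor is frozen before the next task arrives, so accuracy depends on task order. Li, Li, Asif and Oymak (2022) recommend beginning with tasks that are diverse and rich in data. We ask which criterion should prevail when the two disagree, and show that statistically it is sample size. Our general results concern learners that see the unlabeled inputs in advance and have unlimited memory and computation. First, under task-averaged cumulative cross-entropy, every curriculum, even an adaptive one, is matched on every dataset by a learner that sorts the tasks by decreasing sample size. The worst-case price of any other order is exactly the largest ratio of a later sample size to an earlier one. Second, the sorted order nearly matches joint training. Suppose joint training attains excess square risk $\varepsilon$ on a family closed under label noise, such as any network with linear heads. Then a sorted zero-forgetting learner with one more example per task attains $4\varepsilon\ln(e/\varepsilon)$, whatever the number, sizes and diversity of the tasks. The logarithm is necessary. Third, a curriculum with cumulative binary classification error $\varepsilon$ yields sorted test error $h_2(\varepsilon)/2$, where $h_2$ is binary entropy, and this is optimal for every $\varepsilon<1/2$. For linearized networks, recursive ridge regression gives an efficient counterpart of the second result.

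## 1. Introduction

*Continual learning* (CL) trains on tasks one after another. Zero-forgetting methods such as PackNet (Mallya and Lazebnik, 2018) protect a task by freezing its subnetwork. Later tasks can reuse the frozen features, but an earlier task never benefits from later data. The order therefore decides who learns from whom.

Li et al. (2022) study this effect under the name *continual representation learning* (CRL). They identify two properties of a good early task, high diversity and large sample size. Their leading example, ImageNet, has both. Often, however, one dataset is broad and small while another is narrow and large. Their bounds give all incoming tasks the same sample size and do not settle this conflict. We therefore ask:

> *When diversity and sample size disagree, which task should come first? How much can be lost by ignoring either one?*

One might expect the answer to depend on the architecture and on how the tasks are related. We show that it does not. Call an order *large-first* if sample sizes never increase along it.

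- **Exact optimality among curricula.** Any curriculum can be converted into a large-first one whose task-averaged cumulative cross-entropy is no larger on any dataset. No other order has this property, and we determine the exact price of each (Theorem 1).

- **Comparison with joint training.** A large-first zero-forgetting learner can keep its test risk below the area under the learning curve of any joint learner (Corollary 2). For families closed under label noise, it is within a logarithmic factor of the *final* risk of joint training (Theorem 3). Ignoring diversity can cost this logarithm, while ignoring sample size can cost the full ratio between dataset sizes (Proposition 4).

- **An efficient algorithm.** For linearized networks, recursive ridge regression in a randomized large-first order is within a factor $e(1+\ln T)$ of joint training on $T$ tasks (Theorem 5).

- **The exact value of a curriculum in classification.** If some curriculum errs at rate $\varepsilon$, a large-first learner has test error at most $h_2(\varepsilon)/2$. No smaller function of $\varepsilon$ is valid (Theorem 6).

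The intuition is as follows. Under cross-entropy, shared structure is paid for once, by whichever task meets it first. The total does not depend on the order, but averaging over tasks divides each task's share by its sample size. The cost should therefore fall on the largest tasks. This refines the recommendation of Li et al.:

> *Sort the tasks by sample size. Statistically, using diversity to choose the order is worth at most a further logarithm.*

After reviewing related work, we describe the reduction behind our general results and state its guarantees. All proofs are in the appendix.

## 2. Related Work

**Task order in continual learning.** Pentina et al. (2015) select an order by minimizing a generalization bound for linear classifiers. Lin et al. (2023), Li and Hiratani (2025), Tsipory et al. (2025) and Cao et al. (2026) analyze orderings for particular models and update rules, and Mori et al. (2024) compute optimal protocols for teacher–student networks. These prescriptions depend on task similarity, and forgetting is central to most of them. We isolate the statistical effect of order without forgetting. To our knowledge, no ordering rule was previously known to be optimal, or nearly optimal, across all models.

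**Representation learning theory.** Transfer bounds usually assume diversity, meaning that small excess risk on some tasks forces small excess risk on others (Tripuraneni et al., 2020). The sequential bound of Li et al. (2022) uses a related compatibility assumption. Balcan et al. (2015), Cao et al. (2022) and Wang et al. (2025) avoid diversity by requesting more data when the current features fail, and bound the total sample size through dimension parameters. Our sample sizes are prescribed and unequal. Our benchmark is the actual risk of an arbitrary joint learner, including whatever it gains from diversity.

**Information theory and sequential prediction.** The invariance of *unweighted* cumulative log loss under reordering is classical (Cesa-Bianchi and Lugosi, 2006, Chapter 9). For a fixed prior and nonadaptive orders, the optimality of sorting is Edmonds' (1970) greedy rule applied to entropy. Tse and Hanly (1998) use the same rule to order successive decoding. Theorem 1 is a prior-free version that covers adaptive orders. For two fixed orders, it can be read as Minkowski's inequality for mixed norms. Its proof uses causal conditioning (Kramer, 1998). Corollary 2 is a weighted, distribution-free relative of the identity between causal and averaged noncausal error (Guo et al., 2005).

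Theorem 3 uses moment matching for multilinear polynomials (Mossel et al., 2010), motivated by the comparison of erasure and symmetric channels (see Makur and Polyanskiy, 2018). Conversions between batch and transductive online learning appear in Kakade and Kalai (2005) and Qian et al. (2024). Logarithmic gaps between mistake bounds under different orders go back to Ben-David et al. (1997). Theorem 6 finds the exact tradeoff between error rates, using the entropy bound of Hellman and Raviv (1970) for the upper bound. Theorem 5 uses the log-determinant potential of Lai and Wei (1982).

## 3. The Sorting Algorithm

**Notation.** Task $t\in[T]=\{1,\dots,T\}$ has a dataset $\mathcal S_t=\{(x_{ti},y_{ti})\}_{i=1}^{N_t}$ with $N_t\ge1$. Labels lie in a set of size $K\ge2$, and $\mathcal S=(\mathcal S_t)_{t=1}^T$. In statistical statements all examples are independent, and those of task $t$ have law $\mathcal D_t$. A forecast $q$ is a distribution over labels, with cross-entropy $\ell(y,q)=-\ln q(y)$. We write $\mathcal L$ for task-averaged test cross-entropy and $\mathcal L^\star$ for its Bayes value. Except in Section 5, every learner sees all training *inputs* at the start. Learners may be randomized.

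**Definition 1 (Learners and curricula).** A *joint learner* builds all $T$ predictors from all labels. A *zero-forgetting learner in order $\pi$* builds the predictor of task $t$ without the labels of tasks that follow $t$ in $\pi$.

A *curriculum* $\mathcal A$ repeatedly selects an example $(t,i)$ whose label is hidden, announces a forecast $q_{ti}$, and observes $y_{ti}$, until none remain. Its selections may depend on the labels seen and may interleave tasks. With $\omega$ denoting its random seed, its cumulative loss is

$$\mathrm{Cum}(\mathcal A;\mathcal S)=\mathbb E_\omega\,\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}\ell(y_{ti},q_{ti}).$$

A *$\pi$-curriculum* visits the tasks in order $\pi$ and the examples of each task in index order.

**Definition 2 (Largest inversion).** Let $\rho(\pi)$ be the maximum of $N_t/N_s$ over all pairs with $s$ no later than $t$ in $\pi$. Thus $\rho(\pi)\ge1$, with equality exactly for large-first orders.

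The following procedure turns any curriculum into a learner in a prescribed order.

**Algorithm 1 (SORT).** *Input:* a curriculum $\mathcal A$ and an order $\pi$. Number the tasks along $\pi$.

1. Set $w_0=0$, $w_t=\max_{s\le t}1/(TN_s)$ and $\delta_t=w_t-w_{t-1}\ge0$.
2. For each $j\in[T]$ and seed $\omega$, define a simulation of $\mathcal A$. Requests for labels of tasks $1,\dots,j-1$ are answered truthfully. Every other request is answered by a draw from $\mathcal A$'s own forecast. Let $Q_j^\omega$ be the law of the simulated labels of tasks $j,\dots,T$.
3. Visit the examples in lexicographic order. For $j\le t$, let $Q^\omega_{j,ti}$ be the conditional law under $Q_j^\omega$ of label $(t,i)$, given that all lexicographically earlier simulated labels equal the true ones. Take it to be uniform if this event has probability zero. Forecast
$$q'_{ti}=\mathbb E_\omega\sum_{j\le t}\frac{\delta_j}{w_t}\,Q^\omega_{j,ti}.\tag{SORT}$$
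4. After task $t$, draw $i$ uniformly from $[N_t]$ and freeze the following predictor: on input $x$, return $q'_{ti}$ computed with $x_{ti}$ replaced by $x$.

The forecast $q'_{ti}$ uses only labels preceding $(t,i)$. Hence Steps 1–3 define a $\pi$-curriculum, denoted $\mathcal A^\pi$, and Step 4 defines a zero-forgetting learner.

## 4. Theoretical Guarantees for the Large-First Order

### 4.1 Comparison with Other Curricula

**Theorem 1.** *For every curriculum $\mathcal A$, order $\pi$ and dataset $\mathcal S$,*

$$\mathrm{Cum}(\mathcal A^\pi;\mathcal S)\le\rho(\pi)\,\mathrm{Cum}(\mathcal A;\mathcal S).\tag{1}$$

*For all task distributions, the frozen predictors of Algorithm 1 satisfy*

$$\mathbb E\,\mathcal L-\mathcal L^\star\le\rho(\pi)\big(\mathbb E\,\mathrm{Cum}(\mathcal A;\mathcal S)-\mathcal L^\star\big).\tag{2}$$

*For every choice of sample sizes and $\pi$, no conversion into $\pi$-curricula achieves (1) with a smaller constant.*

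**Proof sketch:** The weighted loss of $\mathcal A$ is a nonnegative combination of its unweighted losses on the suffixes $\{j,\dots,T\}$. Each suffix loss equals the negative log-probability of the true labels under $Q_j^\omega$, however adaptively $\mathcal A$ moves. The chain rule refactors this probability in our order, and convexity merges the resulting forecasters. See Appendix A.

For a large-first order, (1) loses nothing and needs no statistical assumption. In particular, it covers curricula designed with full knowledge of how the tasks are related. When all sample sizes are equal, all orders are equivalent under this criterion.

### 4.2 Comparison with Joint Training

From now on in this section, joint learners receive $N_t-1$ examples of task $t$. The extra example lets the continual learner use a leave-one-out argument.

**Corollary 2.** *Let $\mathcal J$ be a joint learner that accepts missing labels. Let $\mathcal L_{\mathcal J}(u)$ be its expected test cross-entropy when it is told $u$ and each label is revealed independently with probability $u$. For every $\pi$ there is a zero-forgetting learner in order $\pi$ such that, for all task distributions,*

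$$\mathbb E\,\mathcal L-\mathcal L^\star\le\rho(\pi)\int_0^1\big(\mathcal L_{\mathcal J}(u)-\mathcal L^\star\big)\,du.$$

For a large-first order, $\mathcal L^\star$ cancels, so excess risk can be measured against any baseline. For example, a joint learning curve of $\varepsilon u^{-\beta}$ above the best hypothesis in a class, with $0\le\beta<1$, gives continual excess risk at most $\varepsilon/(1-\beta)$. At the usual rate $\beta=1/2$, freezing costs a factor of two.

To compare with the final joint risk alone, we need to know that the learning curve cannot drop abruptly. A simple closure property ensures this.

**Definition 3 (Noise-closed family).** Let labels be $\pm1$. A problem is a pair $(P,f)$ of input distributions $P=(P_t)$ and conditional means $f_t(x)=\mathbb E_{\mathcal D_t}[y\mid x]$. A learner's *excess square risk* is

$$\frac1T\sum_{t=1}^T\mathbb E\big(\hat f_t(x)-f_t(x)\big)^2,$$

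where the expectation is over training and a fresh $x\sim P_t$. A family $\mathcal F$ of problems is *noise-closed* if $(P,f)\in\mathcal F$ implies $(P,cf)\in\mathcal F$ for all $c\in[0,1]$. We write $R_\pi$ and $R_{\rm joint}$ for the minimax excess risks over $\mathcal F$ of zero-forgetting learners in order $\pi$ and of joint learners.

Any family $f_t=v_t^\top\phi(x)$ with heads in a ball and values in $[-1,1]$ is noise-closed, whatever the class of representations $\phi$. This includes the shallow networks of Li et al. (2022, Section 5) with a linear link, as well as deep or sparse networks. Any other family becomes noise-closed once we allow an unknown rate of random label flips.

**Theorem 3.** *Let $\mathcal F$ be noise-closed, and suppose a joint learner has excess square risk at most $\varepsilon\in(0,1]$ throughout $\mathcal F$. Then, for every order $\pi$,*

$$R_\pi\le4\,\rho(\pi)\,\varepsilon\ln(e/\varepsilon).$$

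*If $|f_t|\le B<1$ throughout $\mathcal F$, the constant $4$ can be replaced by $1/(1-B^2)$.*

**Proof sketch:** Extend the joint learner multilinearly in the labels. Replace missing labels by zero and divide the others by $\sqrt u$. These numbers have the same first two moments as a full set of labels drawn from $\sqrt u f$, and square risk depends only on those moments. This gives a learning curve below $\min(1,\varepsilon/u)$, to which Corollary 2 applies. See Appendix B.

The bound contains no dimension, diversity parameter or dependence on $T$. A learner in any order is a special case of a joint learner, so the theorem also compares large-first with the best order. Both factors in the bound are needed.

**Proposition 4.** *The following hold for suitable noise-closed families.*

*(a) For any sample sizes and any order with $\rho(\pi)>1$, there is a family on which $R_\pi\ge\frac{\rho(\pi)}{210}R_{\pi'}$ for every large-first order $\pi'$.*

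*(b) Fix $B\in(0,1)$. There is a sequence of families with $|f_t|\le B$ and distinct sample sizes on which some order achieves risk at most $\varepsilon\to0$ with one fewer example per task, while the large-first order has minimax risk at least $(1-o(1))\,\varepsilon\ln(e/\varepsilon)$.*

*(c) For two tasks of size $n$, there is a family with $R_{\rm joint}=O(1/n)$ and $R_\pi=\Omega(\ln n/n)$ for both orders.*

- **Ignoring sample size.** In (a), the task placed too early is the most diverse one, in the sense that its error controls the error on all other tasks. Learning it first loses a factor proportional to the ratio of sample sizes.

- **Ignoring diversity.** In (b), the better order starts with the most diverse task. As $B\to0$, its advantage matches Theorem 3 including the constant.

- **Noise closure cannot be dropped.** Take two copies of an unknown noiseless parity on $n+2$ uniform bits, with $N_1=N_2=n$. The joint equations determine the parity except with probability $2^{4-n}$ or less. For the first task, a test input is outside the span of the training inputs with probability at least $3/4$. Hence $R_\pi\ge3/8$ in both orders.

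- **Access to inputs cannot be dropped.** Let $N_1>N_2\ge2$. Let $f_1$ be an unknown multiple of an unknown parity on $N_1+2$ uniform bits, let $f_2=0$, and let every input of task 2 name the parity. Joint risk is $O(1/N_1)$. A large-first learner that cannot see the inputs of task 2 has worst-case risk at least $3/8$.

## 5. Application to Linearized Networks

For linearized networks, a standard algorithm gives similar guarantees without storing past data or seeing future inputs. Suppose

$$y_{ti}=\langle\theta,\psi_{ti}\rangle+z_{ti},\qquad\theta\sim\mathcal N(0,I_p),\quad z_{ti}\sim\mathcal N(0,1),$$

with $\theta$ and all noise variables independent. The feature vectors $\psi_{ti}$ are arbitrary and fixed. For instance, they may be network gradients restricted to the mask of task $t$. Let $\Sigma_t=\sum_i\psi_{ti}\psi_{ti}^\top$ and $\Sigma=\sum_t\Sigma_t$.

Number the tasks along $\pi$, and put $G_t=I+\sum_{s\le t}\Sigma_s$ and $\theta^0=0$. As in the sequential CRL problem of Li et al., each task adds an increment to frozen weights:

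$$\theta^t=\theta^{t-1}+\arg\min_{\Delta}\Big\{\sum_i\big(y_{ti}-\langle\theta^{t-1}+\Delta,\psi_{ti}\rangle\big)^2+\Delta^\top G_{t-1}\Delta\Big\}.$$

Task $t$ keeps $\theta^t$, which is the posterior mean and has error covariance $G_t^{-1}$. The task-averaged Bayes prediction errors on the design points, for this learner and for the optimal joint learner, are

$$r_\pi=\frac1T\sum_t\frac{\operatorname{tr}(\Sigma_tG_t^{-1})}{N_t},\qquad r_{\rm joint}=\frac1T\sum_t\frac{\operatorname{tr}(\Sigma_tG_T^{-1})}{N_t}.$$

**Theorem 5.** *Every order satisfies*

$$r_\pi\le\rho(\pi)\big(1+\ln(1+\|\Sigma\|)\big)\,r_{\rm joint}.$$

*Moreover, draw $U$ uniformly from $[0,1)$ and round each $1/N_t$ up to the nearest $W_t\in\{e^{j+U}:j\in\mathbb Z\}$. Sort by increasing $W_t$, breaking ties uniformly at random. With $H_T=\sum_{i\le T}1/i$, this order satisfies*

$$\mathbb E\,r_\pi\le e\,H_T\,r_{\rm joint}.$$

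**Interpretation:** The randomized rule looks only at sample sizes, and its guarantee is independent of the features. It is worst-case optimal up to the factor $e$, even among rules that know the features. Indeed, with $p=1$, equal sizes and $\Sigma_1=\dots=\Sigma_T\to\infty$, every order has $r_\pi/r_{\rm joint}\to H_T$. Proposition 4(c) shows that a factor depending only on $T$ is impossible for general nonlinear families.

## 6. Theoretical Analysis of Classification Error

Now let labels be binary and let a curriculum guess each label. Its *cumulative error* is $\mathrm{Cum}$ with the zero-one loss. Write $h_2(\varepsilon)=-\varepsilon\log_2\varepsilon-(1-\varepsilon)\log_2(1-\varepsilon)$.

**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$.*

*(a) For every curriculum $\mathcal A$, there is a large-first zero-forgetting learner whose expected task-averaged test error is at most $h_2(\varepsilon)/2$ whenever the expected cumulative error of $\mathcal A$ is at most $\varepsilon$.*

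*(b) For every $\eta>0$, there are distinct sample sizes and a finite family of noiseless problems with the following property. One curriculum has expected cumulative error at most $\varepsilon$ on every member, while every large-first zero-forgetting learner has expected test error at least $h_2(\varepsilon)/2-\eta$ on some member.*

**Discussion.** Unlike cross-entropy, the number of mistakes is not conserved under reordering. For small $\varepsilon$, a curriculum can gain a factor asymptotic to $\frac12\log_2(1/\varepsilon)$ and no more. The extremal family is a chain of prerequisites. In the right order, each task is a sparse correction to a rule determined by earlier tasks. In the reverse order, about an $h_2(\varepsilon)$ fraction of the tasks look like coin flips.

## 7. Conclusion and Discussion

Sample size and diversity play unequal roles in choosing an order. Sorting by size is exactly optimal for cumulative cross-entropy, and it brings zero-forgetting learning within a logarithm of joint training on every noise-closed family. Diversity still determines how well joint training performs, but the sorted learner obtains that benefit without knowing which tasks are diverse.

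**Limitations and future directions.** Algorithm 1 retains past labels, can take exponential time, and need not produce small subnetworks. Only Section 5 gives an efficient learner, and we have run no experiments. Our results therefore do not say that sorting is optimal for PackNet or for gradient descent. They suggest that a large practical gain from a diversity-based order should be explained through optimization, memory or capacity. Finding the best order under an explicit weight budget is a natural next question.

## References

- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- R. Cao, Y. Cheng, L. Shen. Formalizing forgetting: Theory of forgetting for online continual learning. arXiv:2610.14787, 2026.
- X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.
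- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- M. Hellman, J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inf. Theory*, 1970.
- R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
- S. Kakade, A. Kalai. From batch to transductive online learning. *NeurIPS*, 2005.
- G. Kramer. *Directed Information for Channels with Feedback*. PhD thesis, ETH Zürich, 1998.
- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
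- Y. Li, M. Li, M. S. Asif, S. Oymak. Provable and efficient continual representation learning. arXiv:2203.02026, 2022.
- Z. Li, N. Hiratani. Optimal task order for continual learning of multiple tasks. arXiv:2502.03350, 2025.
- S. Lin, P. Ju, Y. Liang, N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
- A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.
- A. Mallya, S. Lazebnik. PackNet: Adding multiple tasks to a single network by iterative pruning. *CVPR*, 2018.
- F. Mori, S. Sarao Mannelli, F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061, 2024.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.
- A. Pentina, V. Sharmanska, C. Lampert. Curriculum learning of multiple tasks. *CVPR*, 2015.
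- J. Qian, A. Rakhlin, N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.
- D. Tse, S. Hanly. Multiaccess fading channels, Part I. *IEEE Trans. Inf. Theory*, 1998.
- M. Tsipory et al. Are greedy task orderings better than random in continual linear regression? arXiv:2510.19941, 2025.
- Z. Wang, C. Zhang, R. K. Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

## Organization of the Appendix

1. Appendix A proves Theorem 1 and Corollary 2.
2. Appendix B proves Theorem 3.
3. Appendix C proves Proposition 4.
4. Appendices D and E prove Theorems 5 and 6.

## Appendix A. Proof of Theorem 1 and Corollary 2

### A.1 Proof of Theorem 1

Number the tasks along $\pi$. The weights of Algorithm 1 satisfy

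$$\frac1{TN_t}\le w_t\le\frac{\rho(\pi)}{TN_t}.\tag{3}$$

Write $C_t=\sum_i\ell(y_{ti},q_{ti})$ and $C'_t=\sum_i\ell(y_{ti},q'_{ti})$. All losses lie in $[0,\infty]$, so sums and expectations may be interchanged.

**Step 1: Suffix losses are log-probabilities.** Fix the inputs, the seed and the labels of tasks before $j$. Any assignment $y_{\ge j}$ of the remaining labels determines one run of $\mathcal A$. The simulation produces this assignment exactly when each of its draws follows that run. Therefore

$$Q_j^\omega(y_{\ge j})=\prod_{t\ge j}\prod_iq_{ti}(y_{ti}).$$

Factoring the left side by the chain rule in lexicographic order gives

$$\sum_{t\ge j}\sum_i\ell(y_{ti},Q^\omega_{j,ti})=\sum_{t\ge j}C_t.\tag{4}$$

If the assignment has probability zero, both sides are infinite.

**Step 2: Merging the simulations.** The coefficients $\delta_j/w_t$, $j\le t$, are nonnegative and sum to one. Convexity of $-\ln$ and (4) give

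$$\sum_tw_tC'_t\le\mathbb E_\omega\sum_j\delta_j\sum_{t\ge j}\sum_i\ell(y_{ti},Q^\omega_{j,ti})=\mathbb E_\omega\sum_j\delta_j\sum_{t\ge j}C_t=\mathbb E_\omega\sum_tw_tC_t.\tag{5}$$

Together with (3), this proves (1).

**Step 3: Test risk.** Let $\mathcal L_t^\star$ be the Bayes cross-entropy of task $t$. The run of $\mathcal A$ up to its forecast $q_{ti}$ does not use $y_{ti}$. Given the inputs, the seed and all other labels, $y_{ti}$ has its true conditional law. Hence $\mathbb EC_t\ge N_t\mathcal L_t^\star$, and likewise $\mathbb EC'_t\ge N_t\mathcal L_t^\star$. Take expectations in (5), subtract $\sum_tw_tN_t\mathcal L_t^\star$, and apply (3) to the resulting nonnegative terms:

$$\mathbb E\,\mathrm{Cum}(\mathcal A^\pi;\mathcal S)-\mathcal L^\star\le\rho(\pi)\big(\mathbb E\,\mathrm{Cum}(\mathcal A;\mathcal S)-\mathcal L^\star\big).$$

Replacing $(x_{ti},y_{ti})$ by a fresh test pair leaves the law of the dataset unchanged. So the frozen predictor of task $t$ has expected test loss exactly $\mathbb EC'_t/N_t$, which proves (2). This last argument works for any loss and any $\pi$-curriculum.

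**Step 4: Optimality.** Choose $s\le t$ with $N_t/N_s=\rho(\pi)$, and two labels $a\ne b$. Consider two datasets with the same inputs. In the first, all labels are $a$. In the second, tasks $s$ and $t$ have all labels $b$ and the rest have all labels $a$.

A curriculum that begins with task $t$ can pay $\ln2$ on its first example and nothing afterwards. Its loss is $\ln2/(TN_t)$ on both datasets. A $\pi$-curriculum cannot distinguish them before the first label of task $s$. On at least one of them its loss is therefore at least $\ln2/(TN_s)$. ∎

### A.2 Proof of Corollary 2

Give the examples independent uniform times in $[0,1]$ and visit them in increasing time. Upon reaching $(t,i)$ at time $u$, delete this example from task $t$ and the last-indexed example from every other task. Run $\mathcal J$ on the remainder, revealing the labels already visited. Forecast with its task-$t$ predictor at $x_{ti}$.

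Conditionally on $u$, the remaining datasets have sizes $N_s-1$, their labels are revealed independently with probability $u$, and $(x_{ti},y_{ti})$ is an independent test pair. Averaging over $u$, $i$ and $t$ shows that this curriculum has expected cumulative loss $\int_0^1\mathcal L_{\mathcal J}(u)\,du$. Apply (2). ∎

## Appendix B. Proof of Theorem 3

Let $\mathrm{kl}(a,b)$ be the KL divergence between $\pm1$ variables with means $a$ and $b$. As a function of $a$, it vanishes together with its derivative at $a=b$ and has second derivative $1/(1-a^2)$. Hence

$$\frac{(a-b)^2}{2}\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{2(1-B^2)},\tag{6}$$

where the lower bound holds on $[-1,1]^2$ and the upper bound holds for $|a|,|b|\le B<1$. We first assume $|f_t|\le B<1$.

**Step 1: Multilinear extension.** By clipping and averaging over its seed, we may assume that the joint learner is deterministic with values in $[-1,1]$. Fix the training inputs, a task $t$ and a test input $x$. The prediction is then a function on a Boolean cube. Let $g$ be its multilinear extension.

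For any real $v$, the polynomial $(g-v)^2$ has degree at most two in each variable. Its expectation under independent coordinates therefore depends only on their first two moments.

**Step 2: Trading missing labels for noise.** Suppose labels are revealed with probability $u\in(0,1]$. Put $\xi_{si}=y_{si}/\sqrt u$ for revealed labels and $\xi_{si}=0$ otherwise. Given the inputs, these variables are independent, with

$$\mathbb E\,\xi_{si}=\sqrt u\,f_s(x_{si}),\qquad\mathbb E\,\xi_{si}^2=1.$$

These are also the moments of a full label vector $z$ drawn under $(P,\sqrt uf)$. By Step 1,

$$\mathbb E\Big(\frac{g(\xi)}{\sqrt u}-f_t(x)\Big)^2=\frac1u\,\mathbb E\big(g(z)-\sqrt u\,f_t(x)\big)^2.$$

Since $(P,\sqrt uf)\in\mathcal F$, the right side averages over inputs and tasks to at most $\varepsilon/u$.

**Step 3: Integrating the learning curve.** Define $\mathcal J$ to forecast mean zero if $u\le\varepsilon$, and otherwise $g(\xi)/\sqrt u$ clipped to $[-B,B]$. Its excess square risk is at most $\min(1,\varepsilon/u)$, whose integral over $[0,1]$ is $\varepsilon\ln(e/\varepsilon)$. By the upper bound in (6) and Corollary 2, a zero-forgetting learner in order $\pi$ has excess cross-entropy at most

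$$\frac{\rho(\pi)\,\varepsilon\ln(e/\varepsilon)}{2(1-B^2)}.$$

By the lower bound in (6), the means of its forecasts have excess square risk at most twice this amount.

**Step 4: Removing the bound on $f$.** In general, flip each label independently with probability $(1-2^{-1/2})/2$. The data now come from $\{(P,f/\sqrt2):(P,f)\in\mathcal F\}$. This is a noise-closed subfamily of $\mathcal F$ with $B^2=1/2$. Step 3 estimates $f/\sqrt2$ with risk at most $2\rho(\pi)\varepsilon\ln(e/\varepsilon)$. Multiplying the estimate by $\sqrt2$ doubles the risk. ∎

## Appendix C. Proof of Proposition 4

**Fact 1 (van Trees; see Gill and Levit, 1995).** *Let $\theta$ have a smooth density $p$ on $[-1,1]$ that vanishes at the endpoints, and let $I_0=\int p'^2/p<\infty$. Suppose the data take finitely many values, with positive smooth probabilities and Fisher information at most $I$ for every $\theta$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(I_0+I)$.*

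For (a) and (b), take a single input and $f_t=a_t\theta$, with known heads $a_t\in[0,1)$ and an unknown shared feature $\theta\in[-1,1]$. This family is noise-closed. One label of task $s$ has Fisher information at most $a_s^2/(1-a_s^2)$, and the density $\frac{15}{16}(1-\theta^2)^2$ has $I_0=10$. Numbering the tasks along $\pi$, Fact 1 gives

$$TR_\pi\ge\sum_t\frac{a_t^2}{10+\sum_{s\le t}N_sa_s^2/(1-a_s^2)}.\tag{7}$$

**Part (a).** Choose $s<t$ with $N_t/N_s=\rho(\pi)$. Set $a_s=1/2$, $a_t=1/4$ and all other heads to zero. By (7),

$$TR_\pi\ge\frac{1/4}{10+N_s/3}\ge\frac1{42N_s}.$$

A large-first learner meets $t$ before $s$. Four times the mean label of task $t$ estimates $\theta$ with squared error at most $16/N_t$. Using it for both tasks gives $TR_{\pi'}\le(1/4+1/16)\cdot16/N_t=5/N_t$.

**Part (b).** Let $n\to\infty$, $k=\lceil\ln n\rceil$ and $\lambda=1+1/k$. Let $L$ be the largest integer with $\lambda^L\le n/k^2$, so $L=(1+o(1))k\ln n$. Set

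$$T=L+1,\qquad N_t=n+T-t,\qquad a_t^2=\lambda^t/n\ \ (t\le L),\qquad a_T=B.$$

For $t\le L$ we have $a_t\le1/k$, and for $k\ge9$,

$$10+\sum_{s\le t}\lambda^s=10+(k+1)(\lambda^t-1)\le(k+1)\lambda^t.$$

In the large-first order $1,\dots,T$, each of the first $L$ terms of (7) is thus at least $(1-o(1))/(n(k+1))$, uniformly in $t$. Hence $R_\pi\ge(1-o(1))\ln n/(nT)$.

Now place task $T$ first. Its first $n-1$ labels estimate $\theta$ with squared error at most $1/(B^2(n-1))$. Freeze this estimate for all tasks. Since $\sum_{t\le L}a_t^2\le(k+1)/k^2=o(1)$, the risk is at most $\varepsilon=(1+o(1))/(nT)$. Finally, $\ln(e/\varepsilon)=(1+o(1))\ln n$.

**Part (c).** Let $d=\lfloor\frac18\log_2n\rfloor$ and $\beta=\sqrt{d/n}$. Map $\{\pm1\}^d$ injectively to multiples $\vartheta(s)$ of $2^{-d}$ in $[0,1)$. In both tasks, the input is a special point $\circ$, a special point $\bullet$, or a uniform element of $[d]$, each with probability $1/3$. For $c\in[0,1]$ and $s^1,s^2\in\{\pm1\}^d$, set

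$$f_t(\circ)=c,\qquad f_t(\bullet)=c\,\vartheta(s^{3-t}),\qquad f_t(i)=c\beta s^t_i.$$

The joint learner estimates $f_t(x)$ at each special point by $\frac3{n-1}\sum_iy_{ti}\mathbf 1\{x_{ti}=x\}$. These estimates are unbiased, bounded by $3$, and have variance $O(1/n)$. By Hoeffding's inequality, all four are accurate to $n^{-0.45}$ except with probability $o(1/n)$. Let $\hat c$ be the estimate of $f_1(\circ)$. Obtain $\hat s^t$ by dividing the estimate of $f_{3-t}(\bullet)$ by $\hat c$ and rounding to the nearest $\vartheta(s)$, choosing arbitrarily if $\hat c=0$. Predict $\hat c\beta\hat s_i^t$ at $i\in[d]$.

Suppose the four estimates are accurate. If $c\ge n^{-1/4}$, the ratios have error $O(n^{-0.2})=o(2^{-d})$, so both strings are recovered. If $c<n^{-1/4}$, both the prediction and the truth are $O(\beta n^{-1/4})$. In either case the squared error on $[d]$ is $O(\beta^2n^{-1/2})=o(1/n)$. Thus $R_{\rm joint}=O(1/n)$.

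For the lower bound, take $c=1$ and uniform strings, and let $t$ be the first task. By (6), flipping $s_i^t$ changes the law of its data by KL divergence

$$\frac n{3d}\,\mathrm{kl}(\beta,-\beta)\le\frac2{3(1-\beta^2)}\le1$$

for large $n$. By Pinsker's inequality, any guess of $s_i^t$ fails with probability at least $(1-2^{-1/2})/2>1/7$. A wrong sign costs at least $\beta^2$ at input $i$. Hence $R_\pi\ge\beta^2/42$. ∎

## Appendix D. Proof of Theorem 5

Write $\tau_t=\operatorname{tr}(\Sigma_tG_t^{-1})$, $\bar\tau_t=\operatorname{tr}(\Sigma_tG_T^{-1})$ and $a=\|\Sigma\|$. We may assume $a>0$.

**Step 1: A fixed order.** Applying $1-x\le-\ln x$ to the eigenvalues of $G_t^{-1/2}G_{t-1}G_t^{-1/2}$ gives $\tau_t\le\ln\det G_t-\ln\det G_{t-1}$. Therefore

$$\sum_{t\ge j}\tau_t\le-\ln\det(I-M_j),\qquad M_j=G_T^{-1/2}\Big(\sum_{t\ge j}\Sigma_t\Big)G_T^{-1/2}.$$

The eigenvalues of $M_j$ lie in $[0,a/(1+a)]$. On this interval, convexity gives $-\ln(1-x)\le\kappa x$, where $\kappa=(1+1/a)\ln(1+a)\le1+\ln(1+a)$. Thus $\sum_{t\ge j}\tau_t\le\kappa\sum_{t\ge j}\bar\tau_t$. Multiply by $\delta_j$, sum over $j$ and use (3).

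**Step 2: The randomized order.** Fix $U$ and a group of tasks with rounded value $W$. Let $G=I+\sum_{s:W_s<W}\Sigma_s$. For a set $V\subseteq\{s:W_s\ge W\}$, put $\Sigma_V=\sum_{s\in V}\Sigma_s$ and

$$D(V)=\operatorname{tr}\big(\Sigma_V(G+\Sigma_V)^{-1}\big)=p-\operatorname{tr}\big(G(G+\Sigma_V)^{-1}\big).$$

The second expression is increasing in $V$, so $D(V)\le\sum_{s:W_s\ge W}\bar\tau_s$.

Given the set $V$ of the first $i$ tasks in the group, the last of them is uniform on $V$. Its expected $\tau$-value is therefore $D(V)/i$. Sum over positions and groups, using $1/N_t\le W_t$ and the geometric spacing of the groups:

$$T\,\mathbb E[r_\pi\mid U]\le H_T\sum_s\bar\tau_s\sum_{W\le W_s}W\le\frac{e\,H_T}{e-1}\sum_s\bar\tau_sW_s.$$

Finally, $\ln(N_sW_s)$ is uniform on $[0,1)$, so $\mathbb EW_s=(e-1)/N_s$. ∎

## Appendix E. Proof of Theorem 6

### E.1 Upper Bound

Turn each guess of $\mathcal A$ into a forecast that gives it probability $1-\varepsilon$. Fix the inputs, and let $m(y)$ be the cumulative error of $\mathcal A$ on the labeling $y$. By (1), a large-first curriculum has cumulative cross-entropy $\Lambda(y)$, measured in bits, with

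$$\Lambda(y)\le m(y)\log_2\frac1\varepsilon+(1-m(y))\log_2\frac1{1-\varepsilon}.\tag{8}$$

Consider the finite zero-sum game in which one player picks a deterministic large-first guessing rule, the other picks $y$, and the first pays its cumulative error minus $\Lambda(y)/2$.

Against any distribution on $y$, the first player can guess the conditionally more likely label. If its conditional probability is $r$, the error probability is $\min(r,1-r)\le h_2(r)/2$. Also, $h_2(r)$ is at most the conditional expected cross-entropy, in bits, of any forecast based on the same past. So the expected payment is nonpositive.

By the minimax theorem, one randomized rule has cumulative error at most $\Lambda(y)/2$ for every $y$. Choosing the optimal mixed strategy of least norm makes it measurable in the inputs. The right side of (8) is affine and increasing in $m(y)$, and equals $h_2(\varepsilon)$ when $m(y)=\varepsilon$. Hence the rule has expected cumulative error at most $h_2(\varepsilon)/2$. The freezing argument in Step 3 of Appendix A.1 converts this into test error. ∎

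### E.2 Lower Bound

Choose $0<\varepsilon_0<\varepsilon$, $0<h<h_2(\varepsilon_0)$ and $T$ such that

$$\frac{(T-1)h-2}{2T}>\frac{h_2(\varepsilon)}2-\eta.$$

Keep these fixed and let $n\to\infty$. Set $N_t=n+t$, so the large-first order is $T,T-1,\dots,1$.

**Step 1: Construction.** Inputs are uniform on $[n^3]$ and labels are bits. Let $b=\lfloor hn\rfloor$. A problem is indexed by a secret $s=(s_1,\dots,s_T)$ with $s_t\in\{0,1\}^b$. Draw public tables with independent entries $g_t(s_{<t},x)\sim\mathrm{Ber}(1/2)$ and $e_t(s_t,x)\sim\mathrm{Ber}(\varepsilon_0)$. Task $t$ labels $x$ by

$$g_t(s_{<t},x)\oplus e_t(s_t,x).$$

With probability $1-o(1)$, the training and test inputs within each task are distinct.

**Step 2: A good curriculum.** Visit the tasks in order $1,\dots,T$. During task $t$, guess $g_t(\hat s_{<t},x)$. Afterwards choose any $\hat s_t$ consistent with the observed labels, or an arbitrary one if none is.

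Fix $s$ and distinct inputs. With probability $1-o(1)$ over the tables, the vector $(e_t(s_t,x_{ti}))_i$ has a fraction $\varepsilon_0+o(1)$ of ones. Each other candidate for $s_t$ reproduces such a vector with probability $2^{-(h_2(\varepsilon_0)+o(1))n}$. Since $h<h_2(\varepsilon_0)$, a union bound shows that none does, with probability $1-o(1)$. When this holds for all $t$, every block is decoded correctly by induction, and the cumulative error is $\varepsilon_0+o(1)$.

Given the tables, call $s$ *good* if this event fails with probability at most $(\varepsilon-\varepsilon_0)/2$ over the inputs. For large $n$, the curriculum has expected cumulative error at most $\varepsilon$ on every good secret. By Markov's inequality, the expected fraction of secrets that are not good is $o(1)$.

**Step 3: The reverse order sees nearly uniform labels.** We use the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989). Fix distinct inputs and a task $t$ with $T-t+1\le(T-1)h-1$. Let $Z(s)$ consist of the training labels of tasks $t,\dots,T$ and the test label of task $t$. It has $n_u=n+O(T)$ coordinates from task $u$, where $n_u\ge b$. Let $M=\sum_{u\ge t}n_u$.

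Draw independent uniform secrets $s,s'$. Let $j$ be the first index at which they differ, with $j=T$ if $s=s'$. Then $\mathbb P(j=i)\le2^{-(i-1)b}$. For each $u>j$ with $u\ge t$, the two secrets use disjoint entries of $g_u$. Their labels on task $u$ therefore agree with probability $2^{-n_u}$, independently over such $u$. It follows that

$$2^M\,\mathbb P\big(Z(s)=Z(s')\big)\le1+\sum_{i=t}^T2^{-(i-1)b+n_t+\dots+n_i}\le1+T\,2^{-n+O(T^2)},$$

because the exponent is largest at $i=T$.

Let $\nu$ be the law of $Z(s)$ given the tables. Its total variation distance from uniform is at most $\frac12\big(2^M\sum_z\nu(z)^2-1\big)^{1/2}$. By the display and Jensen's inequality, this distance has expectation $o(1)$.

**Step 4: Fixing the family.** By averaging, we can fix tables for which the fraction of bad secrets is $o(1)$ and, for every $t$ in Step 3, the distance from uniform averaged over inputs is $o(1)$. Let the family consist of the good secrets.

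For a uniform secret, every large-first learner errs with probability at least $1/2-o(1)$ on each such task, since its test label is nearly uniform and independent of all labels available to its predictor. There are at least $(T-1)h-2$ such tasks. Restricting to good secrets changes the average error by $o(1)$. Hence some member of the family has expected task-averaged test error at least

$$\frac{(T-1)h-2}{2T}-o(1),$$

which exceeds $h_2(\varepsilon)/2-\eta$ for large $n$. ∎
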